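# A Speed Limit for Protected Average-Preserving Consensus Under Colluding Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus among $N$ agents that have i.i.d. initial states and no pre-shared secrets. Colluding adversaries intercept each transmission independently with probability $\gamma$. Protection is the fraction of the variance of the consensus value that their best estimator leaves unexplained. We prove that, on networks of bounded degree, protection limits the speed of every average-preserving protocol, whatever its coding and bit-rate.

For priors with finite Fisher information, the limit is sharp on three classes of expanders. Suppose that the root-mean-square disagreement must be at most $\eta^k$ at every time $k$, where $\eta$ exceeds the contraction factor of the network. On undirected expanders of logarithmic girth, the optimal protection is $\Theta(1)$ if $\eta>\gamma$, $\Theta(1/\log N)$ if $\eta=\gamma$, and $N^{-\Theta(1)}$ if $\eta<\gamma$. The threshold becomes $\sqrt\gamma$ when all links are one-way. It is $\gamma^{(d+1)/2}$ on undirected degree-$d$ expanders in which adjacent agents are joined by $d$ short disjoint paths. In the first two classes, for bounded initial states, a dithered innovation protocol gives constant protection above the threshold with $\frac12\log_2N+O(1)$ bits per link and round.

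## I. Introduction

In a consensus protocol, agents exchange messages with their neighbors until their states agree. The agreed value, such as a meeting point or a fused measurement, is often the most sensitive quantity in the system. It is also hard to hide, since every agent eventually holds it.

An eavesdropper on a wireless network usually misses some packets. The agents can exploit this by making later messages useless without the earlier ones. However, the losses take time to accumulate, and in a large network some links are overheard without interruption for many rounds. This paper determines how slowly the agents must converge so that those links do not reveal the result.

### A. Previous Work

Tsiamis, Gatsis and Pappas [2] introduced state-secrecy codes for remote estimation. The sensor subtracts a previously delivered reference, so that one missed packet has a lasting effect on the eavesdropper.

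The work closest to ours is that of Maity and Tsiotras [1]. In their innovation-communication consensus (ICC) algorithm, the agents transmit state increments. They obtain the protection level $(1-\gamma)^2$ against adversaries that each watch one agent and add up the increments they intercept. This level is independent of the network, and the algorithm converges exactly as fast as classical consensus. Their quantized version uses $\frac12\log_2N+O(1)$ bits per link when the spectral gap is fixed. Maity and Mai [3] extend the analysis to distributed optimization, for one adversary using a parametric family of linear estimators. They name adversaries that communicate with one another as a direction for future work.

Most other work protects the initial states. Mo and Murray [4] mask them with decaying zero-sum noise. Nozari, Tallapragada and Cortés [5] show that differential privacy rules out convergence to the exact average. Fereydounian et al. [6] quantify a trade-off between privacy and convergence time for an algorithm that keeps the classical convergence rate. Converses for hiding a computed value are known when all communication is public [7]. We know of no earlier bound that relates protection to convergence speed for general protocols in the interception model of [1].

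### B. Motivation and Contribution

We ask how far the guarantee of [1] can be strengthened. Suppose that the adversaries pool their observations and estimate optimally. Can some protocol, possibly nonlinear and randomized, retain a constant protection level at no cost in speed? In general none can, and we find the cost.

First, we bound the protection of every average-preserving protocol in terms of its disagreement (Theorem 1). The main tool is an orthogonal decomposition for arbitrary interactive protocols on graphs of large girth. Second, we construct protocols that meet a prescribed convergence profile and are protected against all estimators (Theorems 2 and 3). Two of them need no keys and, for bounded initial states, have the leading-order bit-rate of [1] (Theorem 4). Third, we show that the bounds match on three classes of expanders (Theorem 5). For an admissible disagreement profile $\sigma_k$, the optimal protection as $N\to\infty$ is, up to constant factors,

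$$
\Big(\sum_{k\ge0}\gamma^{\nu k}/\sigma_k^{2}\Big)^{-1},
$$

where $\nu$ is $1$, $2$ or $d+1$ according to the class.

Our adversaries are stronger than those of [1], and our impossibility results do not apply to adversaries that act in isolation.

Sections II and III give the model. Section IV presents the speed limit, and Section V the protocols. Section VI treats the bit-rate and states the main result. Section VII gives examples, and Section VIII concludes. The proofs are collected in the appendices.

## II. Background and Preliminaries

### A. Networks and Linear Consensus

Let $\mathcal G(\mathcal V,\mathcal E)$ be a strongly connected digraph without loops on $N\ge2$ agents. A link $e=(i,j)$ carries packets from $i$ to $j$, and $\mathcal N_j$ is the set of incoming neighbors of $j$. Distances, the degree bound $d$, and the girth $g$ refer to the underlying simple undirected graph.

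The network is *two-way* if every link $e=(i,j)$ has a reverse link $\bar e=(j,i)$, and *one-way* if no link does. A two-way network is *$(n,\ell)$-linked* if the ends of every link are joined by $n$ internally disjoint paths of length at most $\ell$, one of which is the link itself.

Classical average consensus is the iteration $x(k+1)=Lx(k)$. Here $L$ is doubly stochastic, with weight $\kappa_e=[L]_{ji}$ on $e=(i,j)$ and no other nonzero off-diagonal entries. Put $J=\mathbf 1\mathbf 1^{\mathsf T}/N$. We call $\lambda<1$ a *contraction factor* of the network if $\|L-J\|\le\lambda$ for such an $L$, in the Euclidean operator norm.

The initial states are i.i.d. with mean zero and variance one. The desired consensus value is $\bar x=\frac1N\sum_ix_i(0)$, which has variance $1/N$. From Section V on, we also assume that $x_i(0)$ has an absolutely continuous density $f_0$ with Fisher information $I_0=\int (f_0')^2/f_0<\infty$.

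### B. General Protocols

Agent $i$ holds private data $\omega_i$, consisting of $x_i(0)$ and an independent random seed. The $\omega_i$ are independent. In round $k=0,1,\dots$, agent $i$ sends a packet $m_i(k)$ to all its outgoing neighbors. A packet may contain a separate message for each link. The *view* of agent $j$ at time $k$ is

$$
Y_j(k)=\big(\omega_j,\ m_i(t): i\in\mathcal N_j,\ t<k\big).
$$

**Definition 1.** A *protocol* specifies $m_j(k)$ and a square-integrable state $x_j(k)$ as measurable functions of $Y_j(k)$. Seeds and packets take values in arbitrary standard Borel spaces. The protocol is *average-preserving* if $\mathbf 1^{\mathsf T}x(k)=\mathbf 1^{\mathsf T}x(0)$ for all $k$. Its *disagreement* is

$$
D(k)=\tfrac1N\,\mathbb E\|x(k)-\bar x\mathbf 1\|^2 .
$$

Classical consensus and ICC are average-preserving, with $D(k)\le\lambda^{2k}$.

**Definition 2.** For $\eta\in(0,1)$, an *$\eta$-profile* is a sequence $\sigma_k\to0$ with $\sigma_0=1$ and $\eta\sigma_k\le\sigma_{k+1}\le\sigma_k$. A protocol *meets* the profile if $D(k)\le\sigma_k^2$ for all $k$. Given $q\in(0,1)$, we write

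$$
\Lambda_K=\sum_{k=0}^K q^k/\sigma_k^2,\qquad 0\le K\le\infty .
$$

## III. Consensus in the Presence of Colluding Adversaries

### A. Eavesdropping Model

As in [1], the packet $m_i(k)$ is intercepted exactly when $\mu_i(k)=1$. The $\mu_i(k)$ are i.i.d. Bernoulli variables with parameter $\gamma\in(0,1)$, independent of the private data. The adversaries know the network, the prior and the protocol. Their pooled information $\mathcal I$ consists of the pattern $\mu$ and all packets ever intercepted.

Let $T_i=\min\{t:\mu_i(t)=0\}$ be the first round in which agent $i$ is missed. Then $\mathbb P(T_i\ge k)=\gamma^k$.

### B. Protection Against Optimal Estimators

Asymptotic protection in [1] compares the adversaries' squared error with $\|x_\infty\|^2$ at a fixed initial state, where $x_\infty=\bar x\mathbf 1$. A bound of that form cannot hold for every estimator, since a constant guess may happen to be correct. We therefore average both quantities over the prior.

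**Definition 3.** The *protection* of a protocol is

$$
\epsilon=\inf_{\hat x}\frac{\mathbb E\|x_\infty-\hat x(\mathcal I)\|^2}{\mathbb E\|x_\infty\|^2}
=N\,\mathbb E\big(\bar x-\mathbb E[\bar x\mid\mathcal I]\big)^2\in[0,1].
$$

## IV. Fast Consensus Is Not Protected

Collusion defeats the ICC algorithm even when it converges slowly.

**Proposition 1.** If $L$ is invertible and $\|L-J\|<1$, then ICC has protection $\epsilon\le(1-\gamma)^N$.

*Proof.* See Appendix A.

That weakness is specific to ICC. A second obstruction applies to every average-preserving protocol. At time $k$, a fraction $\gamma^{2k}$ of the two-way links has been overheard without interruption. If each of these links revealed a state, the adversaries would hold about $N\gamma^{2k}$ samples with variance $D(k)$. Their sample mean would improve on the prior variance $1/N$ once $D(k)\ll\gamma^{2k}$.

In a general protocol, a single link need not reveal any state. The next lemma supplies a substitute for the samples. We use two families $(A_c)_{c\in\mathcal C}$ of sets of agents:

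- The *star family* has $\mathcal C=\mathcal V$ and $A_j=\{j\}\cup\mathcal N_j$.
- The *link family* has $\mathcal C=\mathcal E$. For $e=(i,j)$, put $A_e=\{i,j\}$ if $\bar e\in\mathcal E$, and $A_e=\{i\}$ otherwise.

**Lemma 1.** Fix a protocol and a time $k$. For each $j$, let $z_j$ be a zero-mean, square-integrable function of $Y_j(k)$. Take the star family or, if $4k+2\le g$, the link family. Then there are random variables $h_c$ and $R$ with

$$
\sum_j z_j=\sum_{c\in\mathcal C}h_c+R,\qquad
\sum_{c\in\mathcal C}\mathbb Eh_c^2+\mathbb ER^2=\sum_j\mathbb Ez_j^2, \tag{1}
$$

such that $h_c$ is a function of the packets sent by the agents of $A_c$ before round $k$.

*Proof.* See Appendix B.

Thus, whenever the variance of $\sum_j z_j$ is much larger than the sum of the variances, almost all of $\sum_j z_j$ can be read from local transcripts.

**Theorem 1.** Let $q=\gamma^\nu$, and let $K\ge0$ be an integer. Assume one of the following:

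1. $\nu=1$, the network is one-way, and $4K+2\le g$;
2. $\nu=2$ and $4K+2\le g$;
3. $\nu=d+1$.

Then every average-preserving protocol satisfies

$$
\epsilon\le C_1\Big(\sum_{k=0}^K\frac{q^k}{D(k)+1/N}\Big)^{-1},
\qquad C_1=\frac{2(d+1)^2}{1-\sqrt q}. \tag{2}
$$

*Proof.* See Appendix C.

Some hypothesis like average preservation is needed in (2). Without it, the agents could display the state zero, so that $D(k)=1/N$, while running a slow protected protocol in the background. For the exponent $d+1$, a weaker bound holds without this hypothesis.

**Proposition 2.** For every protocol and every $k$,

$$
\epsilon\le18\,N D(k)+\exp\Big(-\frac{N\gamma^{(d+1)k}}{2(d+1)^2}\Big).
$$

In particular, fix $d$, $\gamma$ and $\eta<\gamma^{(d+1)/2}$. If $D(k)\le\eta^{2k}$ for all $k$, then $\epsilon\le N^{-\Omega(1)}$.

*Proof.* See Appendix D.

## V. Dithered Innovation-Based Communication Scheme

Fix a contraction factor $\lambda$ with its matrix $L$, a number $\eta\in(\lambda,1)$, and an $\eta$-profile. Each encoding below comes with two constants, $q$ and $C_0$. Define

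$$
K^*=\Big\lceil\frac{\log(4C_0dN)}{\log(1/q)}\Big\rceil,\qquad
C_2=\frac{9C_0}{(1-\sqrt q)^2}\Big(I_0+\frac{16\pi^2d}{(\eta-\lambda)^2}\Big),
$$

$$
\theta=(4C_2N\Lambda_{K^*})^{-1/2},\qquad s_k=\tfrac14(\eta-\lambda)\sigma_k .
$$

The quantizer step $\Delta_k$ is the largest of $\theta,\theta/2,\theta/4,\dots$ that does not exceed $s_k$.

**Algorithm 1 (Dithered ICC).** In round $k$, agent $i$ does the following.

1. For each outgoing link $e$, it draws an independent $w_e(k)$ with density $\cos^2(\pi w/2)$ on $[-1,1]$ and sets
$$
y_e(k)=\Delta_k\big\lfloor (x_i(k)+s_kw_e(k))/\Delta_k\big\rfloor .
$$
2. It sends an encoding of each such $y_e(k)$, and decodes the values on its incoming links.
3. It updates its state:
$$
x_i(k+1)=x_i(k)+\sum_{e\text{ into }i}\kappa_ey_e(k)-\sum_{e\text{ out of }i}\kappa_ey_e(k).
$$

The decaying noise follows [4], and average-preserving updates of this form are standard in quantized consensus [8]. With the convention $y_e(-1)=0$, we consider three encodings.

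**(E1) Any network; $q=\gamma$, $C_0=1$.** As in [1], [2], send the innovation

$$
\xi_e(k)=y_e(k)-y_e(k-1).
$$

**(E2) Two-way networks; $q=\gamma^2$, $C_0=1$.** Send the innovation relative to the midpoint of the last exchange,

$$
\xi_e(k)=y_e(k)-\tfrac12\big(y_e(k-1)+y_{\bar e}(k-1)\big).
$$

A packet missed in either direction now deprives the adversaries of the reference in both directions.

**(E3) $(n,\ell)$-linked networks; $q=\gamma^{n+1}$, $C_0=\ell^nq^{-\ell}$.** This encoding uses an unlimited bit-rate. It combines keys obtained from the eavesdropper's losses, in the spirit of [9], with transmission along disjoint paths, as in [10]. All sums are in $\mathbb T=\mathbb R/\mathbb Z$.

In every round $t$, each agent $v$ includes in its packet independent uniform pads $\psi_v(t,a)\in\mathbb T$, one for each label $a$ in a countable set. To pass $\chi\in\mathbb T$ to a neighbor $v'$ in round $t$, it sends

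$$
\chi+\sum_{t'<t}\big(\psi_v(t',a)+\psi_{v'}(t',a)\big),
$$

where $a$ is reserved for this one transmission.

For $e=(i,j)$ and $k<\ell$, the value $y_e(k)$ is sent in the clear. For $k\ge\ell$, agent $i$ draws $n$ fresh uniform keys and relays one along each of the $n$ paths to $j$, starting in round $k-\ell$. In round $k$ it sends the sum of these keys and $\iota(y_e(k))$, where $\iota:\mathbb R\to\mathbb T$ is a fixed measurable injection.

**Theorem 2.** With any of the three encodings, Algorithm 1 is average-preserving and meets the profile $\sigma$.

*Proof.* See Appendix E.

**Theorem 3.** With any of the three encodings and the corresponding $q$ and $C_0$, Algorithm 1 has protection

$$
\epsilon\ge\frac1{64\,C_2\,\Lambda_{K^*}}. \tag{3}
$$

*Proof.* See Appendix F.

Neither theorem assumes anything about the girth.

## VI. Limited Data-Rate and the Optimal Trade-Off

### A. Fixed-Length Messages

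**Theorem 4.** Suppose that $|x_i(0)|\le X$ and that $\sigma_k=\eta^k$ with $\max\{\lambda,\sqrt q\}<\eta<1$. Under (E1) or (E2), each $\xi_e(k)$ can be sent exactly in a word of

$$
b=\tfrac12\log_2N+O(1)
$$

bits, and $\epsilon\ge(1-q/\eta^2)/(64C_2)$. The $O(1)$ term depends only on $X,I_0,d,\gamma,\eta,\lambda$.

*Proof.* See Appendix G.

### B. Matching the Speed Limit

Consider a sequence of networks with $N\to\infty$, a common degree bound $d$, and a common contraction factor $\lambda<1$. We distinguish three classes.

| Class | Networks | $\nu$ | Threshold $\gamma^{\nu/2}$ |
|---|---|---|---|
| I | one-way, $g\to\infty$ | $1$ | $\sqrt\gamma$ |
| II | two-way, $g\to\infty$ | $2$ | $\gamma$ |
| III | $(d,\ell)$-linked, $\ell$ fixed | $d+1$ | $\gamma^{(d+1)/2}$ |

Let $\epsilon^*_N$ be the supremum of the protection over all average-preserving protocols that meet a given profile.

**Theorem 5 (Main Result).** Fix $\gamma$, a prior with $I_0<\infty$, and a sequence of networks in one of the three classes. Let $q=\gamma^\nu$ and $\eta\in(\lambda,1)$.

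(i) For every $\eta$-profile,

$$
\frac1{64C_2\Lambda_\infty}\le\liminf_{N\to\infty}\epsilon_N^*\le\limsup_{N\to\infty}\epsilon_N^*\le\frac{C_1}{\Lambda_\infty},
$$

where $C_1$ and $C_2$ do not depend on the profile. In particular, protection can be kept away from zero if and only if $\sum_k\gamma^{\nu k}/\sigma_k^2<\infty$.

(ii) Let $\sigma_k=\eta^k$. In Classes I and II, assume also that $g=\Omega(\log N)$. Then

$$
\epsilon_N^*=\begin{cases}
\Theta(1), & \eta>\gamma^{\nu/2},\\
\Theta(1/\log N), & \eta=\gamma^{\nu/2},\\
N^{-\Theta(1)}, & \eta<\gamma^{\nu/2}.
\end{cases}
$$

*Proof.* See Appendix H.

**Remark 1.** In Classes I and II with bounded initial states, Theorem 4 covers every $\eta\in(\lambda,1)$ for which constant protection is possible. A larger bit-rate therefore does not move the threshold.

**Remark 2.** The speed limit concerns guarantees that hold at all times, uniformly in $N$. It is not a bound on the asymptotic rate of a fixed network. Indeed, (3) does not depend on the profile after time $K^*=O(\log N)$.

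## VII. Examples

We use the Ramanujan graphs of Lubotzky, Phillips and Sarnak [11]. Let $p\equiv1\pmod4$ be prime. For infinitely many primes $p'$, there is a $(p+1)$-regular Cayley graph of $\mathrm{PSL}_2(\mathbb F_{p'})$ with girth at least $2\log_pp'$. Its generators form $(p+1)/2$ inverse pairs, and its normalized adjacency matrix $L_0$ satisfies

$$
\|L_0-J\|\le\lambda_0=\frac{2\sqrt p}{p+1}.
$$

**Proposition 3.** For every $\lambda\in(0,1)$, Classes I and II contain sequences with contraction factor $\lambda$ and $g=\Omega(\log N)$. Class III contains a sequence with $d=12$, $\ell=9$ and $\lambda=7/8$.

*Proof.* See Appendix I.

All three regimes of Theorem 5(ii) thus occur for every $\gamma$ in Classes I and II, and for $\gamma$ near one in Class III.

For a concrete case, take $\gamma=1/2$, the value simulated in [1], and $p=17$. The graphs have degree $18$ and $\lambda_0<0.46$. Every protocol that reproduces the trajectory $L_0^kx(0)$, as ICC does, has protection $N^{-\Omega(1)}$, however its messages are encoded. On the same graphs, Algorithm 1 with (E2) meets the profile $0.51^k$ with constant protection.

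## VIII. Conclusion

Against colluding eavesdroppers, the protection of an average-preserving protocol on a bounded-degree network is tied to its speed. We determined this trade-off up to constant factors for three classes of expanders, and the threshold depends on the local structure of the network. We have not optimized the constants or the bit-rate. The threshold for networks outside these classes remains open, as does the question of whether Class III can reach its threshold at a finite bit-rate.

## Appendix A: Proof of Proposition 1

Under ICC, agent $i$ sends $x_i(0)$ and then the increments $\xi_i(k)=[(L-I)L^kx(0)]_i$, $k\ge0$. By the Cayley–Hamilton theorem, the increments obey a known linear recurrence of order $N$. (Such recurrences are also used for finite-time consensus [12].) Its constant coefficient is $\pm\det L\ne0$, so any $N$ consecutive increments determine all the others, both earlier and later.

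Almost surely, $N$ consecutive increments of each agent are intercepted. Hence, if some $x_i(0)$ is intercepted, the adversaries recover $\bar x=x_i(0)+\sum_k\xi_i(k)$. Otherwise they output zero. The latter event has probability $(1-\gamma)^N$ and is independent of $x(0)$. ∎

## Appendix B: Proof of Lemma 1

We use the standard *rectangle property* of communication protocols. Suppose that two parties have independent data, and that each message is a function of its sender's data and the earlier messages. Then their data remain conditionally independent given any initial segment of the transcript. This follows by induction, since conditioning further on a function of one party's data and the past transcript preserves conditional independence.

**The star family.** Let $\Pi_j$ consist of the packets sent by $A_j$ before round $k$. Put

$$
h_j=\mathbb E[z_j\mid\Pi_j],\qquad r_j=z_j-h_j .
$$

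Both are functions of $Y_j(k)$, and $\mathbb Ez_j^2=\mathbb Eh_j^2+\mathbb Er_j^2$.

Regard $j$ as one party and all other agents, with data $\omega_{-j}$, as the second. Their transcript is $\Pi_j$. Since $z_j$ is a function of $(\omega_j,\Pi_j)$, the rectangle property gives

$$
\mathbb E[r_j\mid\omega_{-j},\Pi_j]=0. \tag{4}
$$

For $j'\ne j$, the view $Y_{j'}(k)$ is a function of $(\omega_{-j},\Pi_j)$. Hence $\mathbb Er_jr_{j'}=0$, and (1) holds with $R=\sum_jr_j$.

**The link family.** We proceed in three steps.

*Step 1: The decomposition.* A *delivery* is a triple $\alpha=(t,i,j)$ with $t<k$ and $(i,j)\in\mathcal E$. Its content is $m_i(t)$. Order the deliveries by $t$, breaking ties in a fixed way. For $\alpha=(t,i,j)$, define two $\sigma$-fields:

- $\mathcal F_\alpha$ is generated by $\omega_j$ and the contents of the deliveries to $j$ up to and including $\alpha$.
- $\Pi_\alpha$ is generated by the contents of the deliveries between $i$ and $j$, in either direction, up to and including $\alpha$.

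Let $\mathcal F_\alpha^-$ and $\Pi_\alpha^-$ be the same $\sigma$-fields with $\alpha$ omitted. Agent $j$ can compute its own packets, so $\Pi_\alpha^-\subseteq\mathcal F_\alpha^-$ and $\Pi_\alpha\subseteq\mathcal F_\alpha$. Put

$$
\delta_\alpha=\mathbb E[z_j\mid\mathcal F_\alpha]-\mathbb E[z_j\mid\mathcal F_\alpha^-],\qquad
h_\alpha=\mathbb E[\delta_\alpha\mid\Pi_\alpha],
$$

$$
r_\alpha=\delta_\alpha-h_\alpha,\qquad r_j=\mathbb E[z_j\mid\omega_j].
$$

Then $z_j=r_j+\sum_\alpha\delta_\alpha$, summed over the deliveries to $j$, is a martingale decomposition. Also $\mathbb E\delta_\alpha^2=\mathbb Eh_\alpha^2+\mathbb Er_\alpha^2$. Therefore

$$
\sum_j\mathbb Ez_j^2=\sum_\alpha\mathbb Eh_\alpha^2+\sum_\alpha\mathbb Er_\alpha^2+\sum_j\mathbb Er_j^2 .
$$

For $e=(i,j)$, set $h_e=\sum_{t<k}h_{(t,i,j)}$. This is a function of the packets sent by $A_e$ before round $k$. Its terms are orthogonal, because

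$$
\mathbb E[h_\alpha\mid\Pi_\alpha^-]=\mathbb E[\delta_\alpha\mid\Pi_\alpha^-]=0. \tag{5}
$$

Set $R=\sum_jr_j+\sum_\alpha r_\alpha$. To obtain (1), it remains to show that all the residuals $r_j$, $r_\alpha$ are pairwise orthogonal. They have mean zero, and the $r_j$ are independent of one another.

*Step 2: Trees.* Suppose that the underlying graph is a tree, and fix $\alpha=(t,i,j)$. Removing the edge $\{i,j\}$ splits the agents into $U\ni i$ and $U^c\ni j$. By induction on the rounds, everything delivered to $U$ before $\alpha$ is determined by $(\omega_U,\Pi_\alpha^-)$, and likewise for $U^c$. By the rectangle property, $\omega_U$ and $\omega_{U^c}$ are conditionally independent given $\Pi_\alpha^-$, and also given $\Pi_\alpha$.

The increment $\delta_\alpha$ is determined by $(\omega_{U^c},\Pi_\alpha)$. Hence $\mathbb E[\delta_\alpha\mid\omega_U,\Pi_\alpha]=h_\alpha$, that is,

$$
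\mathbb E[r_\alpha\mid\omega_U,\Pi_\alpha]=0. \tag{6}
$$

Next let $\mathcal H=\sigma(\omega_{U^c},\Pi_\alpha^-)$, which contains $\mathcal F_\alpha^-$. The packet $m_i(t)$ is determined by $(\omega_U,\Pi_\alpha^-)$. Its conditional law given $\mathcal H$ therefore depends only on $\Pi_\alpha^-$. Since $\delta_\alpha$ is determined by $\mathcal F_\alpha^-$ and $m_i(t)$, it follows that

$$
\mathbb E[\delta_\alpha\mid\mathcal H]=\mathbb E[\delta_\alpha\mid\mathcal F_\alpha^-]=0.
$$

In the same way, $\mathbb E[h_\alpha\mid\mathcal H]=\mathbb E[h_\alpha\mid\Pi_\alpha^-]$, which vanishes by (5). Thus

$$
\mathbb E[r_\alpha\mid\omega_{U^c},\Pi_\alpha^-]=0. \tag{7}
$$

Now consider $r_{j'}$, or $r_\beta$ for a delivery $\beta<\alpha$ to an agent $j'$. It is determined by $\omega_{j'}$ and the deliveries to $j'$ before $\alpha$. It is therefore orthogonal to $r_\alpha$, by (6) if $j'\in U$ and by (7) if $j'\in U^c$.

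*Step 3: Girth at least $4k+2$.* A residual belonging to agent $j$ is a function of $Y_j(k)$. This function is determined by $z_j$, the transmission rules of $j$, and the law of $Y_j(k)$. Moreover, $Y_j(k)$ depends only on the private data within distance $k$ of $j$.

Take two distinct residuals, belonging to $j$ and $j'$. If these agents are more than $2k$ apart, the residuals are independent and hence orthogonal. Otherwise, choose an agent within distance $k$ of both. The ball of radius $2k$ around it induces a tree, because an edge outside a breadth-first spanning tree would close a cycle of length at most $4k+1$.

Run the protocol on this ball, replacing all packets from outside by constants. Every outside agent is at distance at least $k+1$ from both $j$ and $j'$. So $Y_j(k)$, $Y_{j'}(k)$ and the two residuals are unchanged. Step 2 shows that the residuals are orthogonal. ∎

## Appendix C: Proof of Theorem 1

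Use the link family in cases 1 and 2, and the star family in case 3. Then $|A_c|\le\nu$. Each $A_c$ meets at most $M=(d+1)^2$ members of the family, itself included: at most $4d$ for links, and at most $1+d^2$ for stars.

Let $S=N\bar x$ and $V_k=D(k)+1/N$. Average preservation gives $\mathbb E\|x(k)\|^2=NV_k$. For each $k\le K$, apply Lemma 1 to $z_j=x_j(k)-\mathbb Ex_j(k)$. This gives

$$
S=\sum_ch_c(k)+R(k),\qquad\sum_c\mathbb Eh_c(k)^2+\mathbb ER(k)^2\le NV_k. \tag{8}
$$

We use inverse-probability weights, as in [13]. Put $q_c=\gamma^{|A_c|}\ge q$ and

$$
W_c(k)=q_c^{-k}\,\mathbb 1\{T_i\ge k\text{ for all }i\in A_c\}.
$$

The adversaries can compute $W_c(k)h_c(k)$. Moreover $\mathbb EW_c(k)=1$, and

$$
0\le\operatorname{Cov}(W_c(k),W_c(l))=q_c^{-\min(k,l)}-1\le q^{-\min(k,l)}-1 .
$$

Let $\Sigma=\sum_{k\le K}q^k/V_k$ and $a_k=q^k/(V_k\Sigma)$, so that $\sum_{k\le K}a_k=1$. Consider the estimator

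$$
\hat S=\sum_{k\le K}a_k\sum_cW_c(k)h_c(k).
$$

By (8),

$$
\hat S-S=\sum_cZ_c-\sum_ka_kR(k),\qquad Z_c=\sum_ka_k(W_c(k)-1)h_c(k).
$$

Condition on all the private data. Then the $R(k)$ are constants and the $Z_c$ have mean zero. Also $Z_c$ and $Z_{c'}$ are independent when $A_c\cap A_{c'}=\emptyset$. Consequently

$$
\mathbb E(\hat S-S)^2\le M\sum_c\mathbb EZ_c^2+\mathbb E\Big(\sum_ka_kR(k)\Big)^2 .
$$

By (8) and the Cauchy–Schwarz inequality, both $\sum_c\mathbb E|h_c(k)h_c(l)|$ and $\mathbb E|R(k)R(l)|$ are at most $N\sqrt{V_kV_l}$. With $\rho_k=a_k\sqrt{V_k/q^k}$, we obtain

$$
\mathbb E(\hat S-S)^2\le MN\sum_{k,l}a_ka_l\,q^{-\min(k,l)}\sqrt{V_kV_l}
=MN\sum_{k,l}\rho_k\rho_l\,q^{|k-l|/2}.
$$

The symmetric matrix $(q^{|k-l|/2})$ has row sums at most $2/(1-\sqrt q)$, and $\sum_k\rho_k^2=1/\Sigma$. Hence $\epsilon\le\mathbb E(\hat S-S)^2/N\le C_1/\Sigma$. ∎

## Appendix D: Proof of Proposition 2

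Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. Call $j$ *accurate* if $\|x_j(k)-\bar x\|_2^2\le2D(k)$. More than $N/2$ agents are accurate, so at least two are.

Let $j\ne j'$ be accurate, and put $h_j=\mathbb E[x_j(k)\mid\Pi_j]$ as in Appendix B. By (4), $x_j(k)-h_j$ is orthogonal to $x_{j'}(k)-h_j$. Therefore

$$
\|x_j(k)-h_j\|_2\le\|x_j(k)-x_{j'}(k)\|_2\le2\sqrt{2D(k)},
$$

and so $\|h_j-\bar x\|_2^2\le18D(k)$.

Greedily choose at least $N/(2(d+1)^2)$ accurate agents whose sets $A_j$ are disjoint. The adversaries output $h_j$ for the first chosen $j$ such that all of $\Pi_j$ was intercepted. If there is none, they output zero. This has probability at most $\exp(-N\gamma^{(d+1)k}/(2(d+1)^2))$. The selection is independent of the private data, which proves the bound.

For the last assertion, fix $\rho\in(\eta^2,\gamma^{d+1})$ and take $k=\lceil\log N/\log(1/\rho)\rceil$. ∎

## Appendix E: Proof of Theorem 2

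Under each encoding, the receiver of $e$ can decode $y_e(k)$ at the end of round $k$. Write the update as $x(k+1)=x(k)+By(k)$, where

$$
(By)_i=\sum_{e\text{ into }i}\kappa_ey_e-\sum_{e\text{ out of }i}\kappa_ey_e .
$$

We have $\mathbf 1^{\mathsf T}B=0$, so the average is preserved. Since $L$ is doubly stochastic, $B\mathbf 1=0$, and the absolute row sums of $B$ are at most $2$.

For $e=(i,j)$, write $y_e(k)=x_i(k)+\tilde w_e(k)$. Then $|\tilde w_e(k)|\le s_k+\Delta_k\le2s_k$. Using double stochasticity again,

$$
x(k+1)=Lx(k)+B\tilde w(k),\qquad\|B\tilde w(k)\|_\infty\le(\eta-\lambda)\sigma_k. \tag{9}
$$

Since $x(k)-\bar x\mathbf 1$ is orthogonal to $\mathbf 1$,

$$
\|x(k+1)-\bar x\mathbf 1\|\le\lambda\|x(k)-\bar x\mathbf 1\|+\sqrt N(\eta-\lambda)\sigma_k. \tag{10}
$$

We have $D(0)\le1$. If $D(k)\le\sigma_k^2$, then (10) and Minkowski's inequality give $\sqrt{D(k+1)}\le\eta\sigma_k\le\sigma_{k+1}$. ∎

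## Appendix F: Proof of Theorem 3

For each interception pattern, we shift the initial states and dithers so that $\bar x$ moves by $\theta$ while the law of the intercepted data stays the same.

*Step 1: An invisible change of the link values.* We construct integers $\tau_e$ and $u_e(k)$, depending only on $\mu$, with two properties:

- **(a)** $|u_e(k)|\le\mathbb 1\{k\le\tau_e\}$ and $\mathbb P(\tau_e\ge k)\le C_0q^k$.
- **(b)** Given $\mu$, replacing every $y_e(k)$ by $y_e(k)+\theta(1-u_e(k))$, $k\ge0$, does not change the law of the intercepted data.

For (E1) and $e=(i,j)$, take $\tau_e=T_i$ and $u_e(k)=\mathbb 1\{k<T_i\}$. The only message on $e$ that changes is $\xi_e(T_i)$, which is missed.

For (E2), name each pair of opposite links so that $e=(i,j)$ has $T_i\le T_j$, breaking ties by index. Put $\tau_e=\tau_{\bar e}=T_i$, and

$$
(u_e(k),u_{\bar e}(k))=\begin{cases}(1,1),&k<T_i,\\(-1,1),&k=T_i,\\(0,0),&k>T_i.\end{cases}
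$$

In round $T_i$, the two values move by $2\theta$ and $0$, so their midpoint moves by $\theta$. In all later rounds, both values move by $\theta$. Again only the missed message $\xi_e(T_i)$ changes. Also $\mathbb P(\min(T_i,T_j)\ge k)=\gamma^{2k}$.

For (E3), let $P$ range over the $n$ paths of $e$, and put

$$
\tau_e=\ell+\min_P\ \max_{(v,v')\in P}\ \min(T_v,T_{v'}),\qquad u_e(k)=\mathbb 1\{k\le\tau_e\}.
$$

If $\tau_e\ge k\ge\ell$, every path has a hop whose two ends both satisfy $T\ge k-\ell$. There are at most $\ell^n$ ways to choose these hops. Each choice involves at least $n+1$ distinct agents, namely the ends of $e$ and an interior agent of each other path. This proves (a) for $k\ge\ell$. For $k<\ell$ the probability bound is trivial.

If $k>\tau_e$, then on some path every hop of the key for $(e,k)$ uses a missed pad. That pad enters the intercepted data only through the ciphertext of that hop. These ciphertexts are therefore uniform and independent of all the other intercepted data. The key on this path then enters only through the final ciphertext for $(e,k)$, which is consequently uniform and independent as well. So the law of the intercepted data does not depend on the values $y_e(k)$ with $k>\tau_e$. This proves (b).

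*Step 2: Realizing the change.* For $e=(i,j)$, define

$$
v(k)=\mathbf 1+B\sum_{t\ge k}u(t),\qquad\phi_e(k)=1-u_e(k)-v_i(k).
$$

The recursion of Algorithm 1 is defined for all real inputs. Replace $x(0)$ by $x(0)+\theta v(0)$, and $w_e(k)$ by $w_e(k)+\theta\phi_e(k)/s_k$. We claim that $x(k)$ moves by $\theta v(k)$ for every $k$.

Assume this at time $k$. The input $x_i(k)+s_kw_e(k)$ of the quantizer moves by $\theta(1-u_e(k))$. This is an integer multiple of $\Delta_k$, so $y_e(k)$ moves by the same amount. Since $B\mathbf 1=0$, the state $x(k+1)$ moves by $\theta v(k)-\theta Bu(k)=\theta v(k+1)$. The claim follows.

The link values thus change exactly as in (b). Since $\mathbf 1^{\mathsf T}B=0$, the sum $S=N\bar x$ moves by $\theta N$.

*Step 3: The size of the shift.* Here $\|\cdot\|_2$ is the $L^2$ norm over $\mu$. By (a), $\|u_e(t)\|_2\le\sqrt{C_0}\,q^{t/2}$. The bound on the row sums of $B$ gives

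$$
\|v_i(0)\|_2\le\frac{3\sqrt{C_0}}{1-\sqrt q},\qquad
\|\phi_e(k)\|_2\le\frac{3\sqrt{C_0}\,q^{k/2}}{1-\sqrt q}.
$$

The dither density has Fisher information $\pi^2$. Define

$$
F=I_0\sum_iv_i(0)^2+\pi^2\sum_{k\le K^*}\sum_e\phi_e(k)^2/s_k^2 .
$$

Since $|\mathcal E|\le dN$ and $\Lambda_{K^*}\ge1$, we have $\mathbb EF\le C_2N\Lambda_{K^*}=1/(4\theta^2)$.

Call $\mu$ *good* if $\theta^2F\le1$ and $\max_e\tau_e\le K^*$. The first condition fails with probability at most $1/4$, by Markov's inequality. The second fails with probability at most $dNC_0q^{K^*}\le1/4$. So $\mu$ is good with probability at least $1/2$.

*Step 4: A two-point bound.* This step follows the method of Ziv and Zakai [14]. Fix a good $\mu$. Then $\phi_e(k)=0$ for $k>K^*$. The shift therefore acts only on the finite vector $\zeta=(x(0),w(0),\dots,w(K^*))$, and we write it as $\zeta'=\zeta+\theta a$.

Let $f$ be the product density of $\zeta$. The scores of its coordinates are independent and have mean zero, so $\int(\partial_af)^2/f=F$. By the Cauchy–Schwarz inequality,

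$$
\int|f(\zeta')-f(\zeta)|\,d\zeta\le\theta\int|\partial_af|\le\theta\sqrt F\le1 .
$$

Hence $\int\min\{f(\zeta),f(\zeta')\}\,d\zeta\ge1/2$.

Let $\hat S$ be any estimator based on $\mathcal I$, and let $\mathcal R(\zeta)=\mathbb E[(\hat S-S)^2\mid\zeta,\mu]$. By Step 2, $\hat S$ has the same conditional law at $\zeta$ and $\zeta'$, while the two values of $S$ differ by $\theta N$. So $\mathcal R(\zeta)+\mathcal R(\zeta')\ge\theta^2N^2/2$, and

$$
2\,\mathbb E[(\hat S-S)^2\mid\mu]=\int\big(\mathcal R(\zeta)f(\zeta)+\mathcal R(\zeta')f(\zeta')\big)\,d\zeta\ge\frac{\theta^2N^2}{4}.
$$

Averaging over $\mu$ gives $\mathbb E(\hat S-S)^2\ge\theta^2N^2/16$. Therefore $\epsilon\ge\theta^2N/16=1/(64C_2\Lambda_{K^*})$. ∎

## Appendix G: Proof of Theorem 4

We have $\Lambda_{K^*}\le(1-q/\eta^2)^{-1}$. This gives the protection bound, by (3), and also $1/\theta=O(\sqrt N)$.

Unit variance forces $X\ge1$. By (9), $|y_e(k)|\le2X/(1-\eta)$. By (10) and induction, $\|x(k)-\bar x\mathbf 1\|\le X\sqrt N\eta^k$. Hence $|y_e(k)-\bar x|\le2X\sqrt N\eta^k$, and this also holds for $k=-1$. Therefore

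$$
|\xi_e(k)|\le\beta(k):=4X\min\Big\{\frac1{1-\eta},\ \sqrt N\eta^{k-1}\Big\}.
$$

Since $\Delta_{k-1}$ is a multiple of $\Delta_k$, the message $\xi_e(k)$ lies in $\frac12\Delta_k\mathbb Z$. It thus belongs to a known set of at most $1+4\beta(k)/\Delta_k$ values. Finally, $\Delta_k\ge\min\{\theta,s_k/2\}$, so

$$
\frac{\beta(k)}{\Delta_k}\le\max\Big\{\frac{4X}{(1-\eta)\theta},\ \frac{32X\sqrt N}{\eta(\eta-\lambda)}\Big\}=O(\sqrt N),
$$

uniformly in $k$. ∎

## Appendix H: Proof of Theorem 5

Use (E1) in Class I, (E2) in Class II, and (E3) with $n=d$ in Class III. In each class, Theorems 1 and 3 apply with the same $q=\gamma^\nu$.

(i) Theorems 2 and 3 give $\epsilon_N^*\ge1/(64C_2\Lambda_\infty)$ for every $N$. For fixed $K$, Theorem 1 applies for all large $N$ and gives $\limsup_N\epsilon_N^*\le C_1/\Lambda_K$. Now let $K\to\infty$.

(ii) Take $K=\lfloor c\log N\rfloor$. Choose $c>0$ so small that, for large $N$, we have $\eta^{2K}\ge1/N$ and, in Classes I and II, $4K+2\le g$. Then

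$$
\frac1{64C_2\Lambda_{K^*}}\le\epsilon_N^*\le\frac{2C_1}{\Lambda_K}.
$$

Both $K$ and $K^*$ are $\Theta(\log N)$. The sum $\Lambda_K=\sum_{k\le K}(q/\eta^2)^k$ is $\Theta(1)$ if $\eta^2>q$, equals $K+1$ if $\eta^2=q$, and is $e^{\Theta(K)}$ if $\eta^2<q$. ∎

## Appendix I: Proof of Proposition 3

*Class II.* Take the graphs of [11] with $p$ fixed and large enough that $\lambda_0\le\lambda$. They have $N=p'(p'^2-1)/2$ vertices, so $g=\Omega(\log N)$.

*Class I.* Keep one generator from each inverse pair, and let $L$ be the average of the corresponding permutation matrices. The resulting network is one-way and strongly connected, and has the same girth.

We bound $\lambda_1=\|L-J\|$ by the multiplicity argument of Sarnak and Xue [15]. The matrix $L^{\mathsf T}L$ commutes with the group action. Its top eigenspace in $\mathbf 1^\perp$ is therefore a representation with no invariant vector. By a theorem of Frobenius [16], every nontrivial representation of $\mathrm{PSL}_2(\mathbb F_{p'})$, $p'\ge5$, has dimension at least $(p'-1)/2\ge N^{1/3}/2$. Both $L$ and $L^{\mathsf T}$ are entrywise at most $2L_0$. Hence, for every $t\ge1$,

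$$
\tfrac12N^{1/3}\lambda_1^{2t}\le\operatorname{tr}(L^{\mathsf T}L)^t\le4^t(1+N\lambda_0^{2t}).
$$

Taking $t=\lceil\log N/(2\log(1/\lambda_0))\rceil$ gives $\limsup_N\lambda_1\le2\lambda_0^{1/3}$. This is less than $\lambda$ for large $p$.

*Class III.* Take the Cartesian product of a triangle-free graph of [11] with itself, for $p=5$. The product has degree $12$. The matrix $L=\frac12(L_0\otimes I+I\otimes L_0)$ satisfies $\|L-J\|\le(1+\lambda_0)/2<7/8$.

By symmetry, it suffices to consider a link from $(a,b)$ to $(a',b)$. Besides the link itself, there are six paths $(a,b),(a,b'),(a',b'),(a',b)$, one for each neighbor $b'$ of $b$.

Now fix one such $b'$. For $s=1,\dots,5$, let $c_s$ run through the neighbors of $a$ other than $a'$. Let $c_s'$ run through the neighbors of $a'$ other than $a$, and $b_s$ through the neighbors of $b'$ other than $b$. Five further paths, each of length nine, are

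$$
(a,b),(c_s,b),(c_s,b'),(c_s,b_s),(a,b_s),(a',b_s),(c_s',b_s),(c_s',b'),(c_s',b),(a',b).
$$

Since the factor graph has no triangles, these twelve paths are internally disjoint. ∎

## References

[1] D. Maity and P. Tsiotras, "Multi-agent consensus subject to communication and privacy constraints," arXiv:2102.10642, 2021.

[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[3] D. Maity and V. S. Mai, "Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems," arXiv:2409.09539, 2024.

[4] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

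[6] M. Fereydounian, A. Mokhtari, R. Pedarsani, and H. Hassani, "Provably private distributed averaging consensus: An information-theoretic approach," arXiv:2202.09398, 2022.

[7] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," arXiv:1404.5715, 2014.

[8] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Efficient quantization for average consensus," arXiv:0903.1337, 2009.

[9] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] D. Dolev, C. Dwork, O. Waarts, and M. Yung, "Perfectly secure message transmission," *J. ACM*, vol. 40, 1993.

[11] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[12] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conference*, 2007.

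[13] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

[14] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[15] P. Sarnak and X. Xue, "Bounds for multiplicities of automorphic representations," *Duke Math. J.*, vol. 64, 1991.

[16] G. Davidoff, P. Sarnak, and A. Valette, *Elementary Number Theory, Group Theory and Ramanujan Graphs*. Cambridge University Press, 2003.
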